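# DDIM editing between log-concave distributions is optimal up to a universal constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can edit an image by encoding it with DDIM under one prompt and decoding the latent under another. Couairon et al. (2022) noted that the ideal edit solves an optimal transport problem, and asked for the "optimality defect" of this editing function. We bound this defect for exact scores, in continuous time and without classifier-free guidance. If the source and target distributions are both log-concave, the root-mean-square edit is at most 70 times their 2-Wasserstein distance. The constant does not depend on dimension, conditioning or smoothness. More generally, the factor is $70e^{8\Theta}$, where $\Theta$ bounds the failure of log-concavity of both distributions, integrated over noise levels.

Three counterexamples in the plane complete the result. If the encoder and decoder are replaced by exact optimal transport maps, the defect becomes unbounded on log-concave pairs. No editor based on a shared latent avoids an exponential dependence on $\Theta$. No such editor has bounded defect on log-concave pairs for the mean, rather than root-mean-square, edit distance.

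## 1 Introduction

Semantic editing has two goals: the output should follow the distribution $q$ described by a query, and it should stay close to an input drawn from a distribution $p$. The smallest root-mean-square edit compatible with the first goal is the Wasserstein distance $W_2(p,q)$.

DiffEdit (Couairon et al., 2022) does not solve this transport problem. Its Encode-Decode component runs the DDIM equation of $p$ towards noise, then the DDIM equation of $q$ back to an image. Neither equation involves the other distribution, yet the edits are small in practice. Proposition 1 of that paper bounds the edit through the gap between the two noise estimators, but does not compare it with the best possible edit. Its appendix suggests that the method works because each half is close to an optimal transport map. It also points out that optimality need not survive composition, and leaves the defect of the editing function as an open question.

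We answer this question for log-concave pairs, and for pairs with a quantified failure of log-concavity. **Between any two log-concave distributions, DDIM editing with exact scores is within a factor 70 of optimal in root-mean-square distance.** This covers uniform measures on arbitrary convex bodies. Stated in terms of decoders, it also covers measures carried by different subspaces. The closest previous bound loses an unbounded logarithmic factor, although it needs regularity of only one of the two distributions (Chewi et al., 2026).

Optimality of the two halves does not explain this result. If they were exactly optimal, their composition would have unbounded defect on log-concave pairs, already in dimension two. Our proof instead uses an energy identity for the Jacobian of the editing map, which yields a cancellation between noise levels.

## 2 Related work

**Editing and optimal transport.** DDIM (Song et al., 2021) discretizes the flow introduced by Kim and Milman (2012). Su et al. (2022) compose two such flows for image translation. Khrulkov et al. (2022) conjectured that the encoder is an optimal transport map, and Lavenant and Santambrogio (2022) disproved this. These two works concern a single encoder, whereas we study the composition.

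**Stability of the decoder.** The edit distance equals the distance between two decoders evaluated at the same latent. Chewi et al. (2025) bound it by relative Fisher information. The closest work is Chewi et al. (2026, Theorem 3.5), which proves a bound of the form $c\,W_2\log(2+c'/W_2)$, with $c'$ depending on the dimension and second moments. Those authors expect that the logarithm is unnecessary. They assume an integrable upper bound on the Hessians of the noised log-densities of one measure, as in Mikulincer and Shenfeld (2023). We remove the logarithm under an assumption of this type on both measures. We do not settle the case where the second measure is arbitrary.

**Stochastic couplings.** Our proof uses two reverse diffusions driven by the same noise as an auxiliary object. This construction comes from stochastic localization (Eldan, 2013) and the Brownian transport map (Mikulincer and Shenfeld, 2021). Related couplings give Wasserstein bounds in Eldan et al. (2020) and Klartag and Lehec (2025), and are used for editing by Huberman-Spiegelglas et al. (2024) and Zhang and Scott (2025). We prove the estimate that we need for this coupling, but our contribution concerns the deterministic map. We also use Bochner's formula along the heat flow, in the spirit of Klartag and Putterman (2023).

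**Editing through a shared latent.** Composing optimal maps through a reference measure is the basis of linearized optimal transport (Mérigot et al., 2020). Manole et al. (2024) bound its defect by $\sqrt\kappa$ when the Jacobian of one map has eigenvalues in $[1,\kappa]$. Obstructions for general measures appear in Gigli (2011), Andoni et al. (2018) and Li and Anantharam (2019). Our Proposition 3 adapts the rotating two-point example from this literature.

## 3 The optimality defect of DDIM editing

We first define the editing function, then state the bound and describe the three steps of its proof.

### 3.1 Background: scores, DDIM and encoding

All distributions are on $\mathbb R^d$ and have a finite second moment. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|V\|=(\mathbb E|V|^2)^{1/2}$. Let $\gamma_t=\mathcal N(0,tI)$, $p_t=p*\gamma_t$ and $s^p_t=\nabla\log p_t$.

With exact scores, the DDIM trajectories of a latent $Z\sim\gamma_1$ solve

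$$
\dot X_t=-\tfrac12 s_t^p(X_t),\qquad \dot Y_t=-\tfrac12 s^q_t(Y_t),\qquad \lim_{t\to\infty}\frac{X_t}{\sqrt t}=\lim_{t\to\infty}\frac{Y_t}{\sqrt t}=Z. \tag{1}
$$

This is the ODE of Couairon et al., with $t=1/\alpha_r-1$ at encoding ratio $r$. We have $X_t\sim p_t$ and $Y_t\sim q_t$.

The decoder $D^p_T$ maps $X_T$ to $X_0$, and $D^p_\infty$ maps $Z$ to $X_0$. The encoder $E^p_T$ is the inverse of $D_T^p$, and the **editing function** is

$$f_T=D^q_T\circ E^p_T .$$

In particular, $f_\infty$ transports $p$ to $q$.

**Definition.** The pair $(p,q)$ has *non-convexity at most* $\Theta$ if there is a nonincreasing function $\theta\ge0$ such that

$$
\nabla^2\log p_t\preceq\theta(t)I,\qquad \nabla^2\log q_t\preceq\theta(t)I\quad\text{for all }t>0,\qquad \int_0^\infty\theta\le\Theta. \tag{2}
$$

Gaussian convolution preserves log-concavity, so log-concave pairs have $\Theta=0$. Two arbitrary distributions in a ball of radius $\rho$, each convolved with $\gamma_{\sigma^2}$, satisfy (2) with $\theta(t)=\rho^2/(\sigma^2+t)^2$ and $\Theta=\rho^2/\sigma^2$.

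Under (2) the decoders are well defined. If $p$ has a density, the encoder is defined $p$-almost everywhere (Appendix A.1).

### 3.2 Main result

**Theorem 1.** *Let $(p,q)$ have non-convexity at most $\Theta$. Then $\|X_t-Y_t\|\le70e^{8\Theta}W_2(p,q)$ for every $t\ge0$. In particular,*

$$
W_2(p,q)\le\|D^p_\infty(Z)-D^q_\infty(Z)\|\le 70\,e^{8\Theta}\,W_2(p,q).
$$

*If $p$ has a density, the middle term equals $(\mathbb E_{x\sim p}|x-f_\infty(x)|^2)^{1/2}$. For log-concave $p$ and $q$, the factor is $70$.*

We have not optimized the constant, but it cannot be below $\sqrt2$. Indeed, the decoder of $\mathcal N(0,\Sigma)$ is $\Sigma^{1/2}$. For standard Gaussians on two lines at a small angle $\phi$, the squared distance between the decoders is $2\sin^2\phi$, while $W_2^2=2-2\cos\phi$.

The theorem extends to partial encoding and to masks.

**Corollary 1 (all encoding ratios).** *If (2) holds and $p$ has a density, then for every $T>0$,*

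$$(\mathbb E_{x\sim p}|x-f_T(x)|^2)^{1/2}\le140\,e^{9\Theta}\,W_2(p,q).$$

**Corollary 2 (masked editing).** *Split the coordinates into a mask and a background. Suppose that $p$ and $q$ have the same background marginal, and that their conditional laws given the background almost surely have non-convexity at most $\Theta$. Keep the background, and couple the masked coordinates through the two conditional decoders. This gives a coupling of $p$ and $q$ whose root-mean-square cost is within $70e^{8\Theta}$ of the best background-preserving coupling.*

The background distribution in Corollary 2 is arbitrary. The denoisers are conditioned on the clean background, which differs from the pasting of latents in DiffEdit.

### 3.3 Outline of the analysis

The edit is the integral over $t$ of half the score gap $S_t=s^p_t(X_t)-s^q_t(Y_t)$. Bounding each dyadic range of noise levels separately costs a factor that grows with the number of ranges. We avoid this loss in three steps, detailed in Appendix A.

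**Step 1: Comparing with a stochastic edit.** Assumption (2) bounds the growth of $\|X_t-Y_t\|^2$ by the correlation of $S_t$ with the displacement of any other coupling. We choose a stochastic coupling whose conditional mean displacement solves a heat equation, with a source of size $O(W_2)$.

**Step 2: An energy identity.** Let $A=\partial X_t/\partial Y_t-I$. Let $\Gamma$ be the Jacobian of the denoiser, and $P=I-\Gamma$. For data near a subspace, $\Gamma$ and $P$ are close to the tangent and normal projections. The block $\Gamma AP$ can have size $t^{-1/2}$ over arbitrarily many scales, so $\int\|A\|^2dt$ cannot be controlled. An exact identity nevertheless bounds $PA$ and $A\Gamma$ by the edit distance itself.

**Step 3: Cancellation.** After integration by parts in time and space, the correlation from Step 1 involves only quantities controlled in Step 2. The squared edit is then bounded by a constant times the product of the edit and $W_2$.

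## 4 Ablations

We now change one ingredient of Theorem 1 at a time. All examples are in $\mathbb R^2$, and the proofs are in Appendix B.

**Replacing DDIM by optimal transport.** Let $T_p$ be the quadratic optimal transport map from $\gamma_1$ to $p$.

**Proposition 2.** *Let $n\ge1$ be an integer and $p=\mathcal N(0,\operatorname{diag}(1,n^2))$. There is a log-concave $q\ne p$ such that*

$$(\mathbb E_{x\sim p}|x-T_q(T_p^{-1}x)|^2)^{1/2}\ge\tfrac12\sqrt n\;W_2(p,q).$$

Theorem 1 would therefore be false if the DDIM encoder were an optimal transport map. The example also shows that the bound of Manole et al. is sharp up to a factor 2.

**Removing log-concavity.** A *shared-latent generator* assigns to each distribution $p$ in a class a random vector $G_p\sim p$, all on one probability space. The latent space and the architecture are unrestricted.

**Proposition 3.** *Let $\Theta\ge4$. If a shared-latent generator satisfies $\|G_p-G_q\|\le KW_2(p,q)$ for all pairs of non-convexity at most $\Theta$, then*

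$$K\ge\frac{e^{(\sqrt\Theta-2)^2/4}}{\pi\sqrt\Theta}-2 .$$

DDIM thus has the best possible dependence on $\Theta$, up to the constant in the exponent.

**Changing the cost.** Couairon et al. write their transport problem with the mean distance. Our passage to the root-mean-square distance cannot be undone.

**Proposition 4.** *No shared-latent generator satisfies $\mathbb E|G_p-G_q|\le KW_1(p,q)$ for a finite $K$ and all log-concave $p,q$.*

## 5 Conclusion

With exact scores, DDIM encoding and decoding solve the quadratic editing problem between log-concave distributions up to a universal constant. Composing exact optimal maps through a Gaussian does not. Our analysis does not cover learned scores, discretization or guidance, and we do not claim that natural images have small $\Theta$. We leave open whether log-concavity of only one distribution suffices for the DDIM bound.

---

# Supplementary Material

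Appendix A proves Theorem 1 and its corollaries. Appendix B proves the three lower bounds. Time integrals without limits are over $(0,\infty)$.

## A Proof of the upper bound

### A.1 Construction of the maps

Let $m^p(\vartheta,\lambda)$ and $C^p(\vartheta,\lambda)$ be the mean and covariance of the probability measure proportional to $e^{\langle\vartheta,x\rangle-\lambda|x|^2/2}p(dx)$. Put

$$H_p=-\nabla^2\log p_t,\qquad P_p=tH_p,\qquad \Gamma_p=I-P_p .$$

Tweedie's formulas give $x+ts_t^p(x)=m^p(x/t,1/t)$ and $\Gamma_p(x)=C^p(x/t,1/t)/t$. Since $\theta$ is nonincreasing,

$$
t\theta(t)\le\Theta,\qquad 0\preceq\Gamma_p\preceq(1+\Theta)I,\qquad -t\theta(t) I\preceq P_p\preceq I. \tag{3}
$$

The same notation and bounds apply to $q$.

**Trajectories.** For $z_a=aX_{1/a^2}$, equation (1) reads

$$\frac{dz_a}{da}=m^p(az_a,a^2),\qquad z_0=Z. \tag{4}$$

The weight $e^{\langle z,ax\rangle-|ax|^2/2}$ is at most $e^{|z|^2/2}$. By dominated convergence, the field and its $z$-derivative are continuous up to $a=0$. By (3), the field is globally Lipschitz in $z$ when $a$ is bounded away from zero. Hence (4) has a unique global solution.

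For independent $x\sim p$ and $Z$, the laws of $ax+Z$ solve the associated continuity equation. Thus $X_t\sim p_t$ (Ambrosio et al., 2008, Proposition 8.1.8). Since $\|\dot X_t\|\le\frac12\sqrt{d/t}$, the limit $X_0$ exists almost surely and in $L^2$.

**Decoder and encoder.** By (2), the flow $\Phi_t$ from a finite time $T$ down to $t$ is $e^{\Theta/2}$-Lipschitz. It therefore converges locally uniformly, as $t\to0$, to an $e^{\Theta/2}$-Lipschitz map $D_T^p$. Each $\Phi_t$ is an orientation-preserving diffeomorphism. For a closed ball $\mathcal B$, the area formula and weak continuity of Jacobian determinants give

$$\int\#\big((D^p_T)^{-1}(x)\cap\mathcal B\big)\,dx=\lim_{t\to0}\operatorname{vol}\Phi_t(\mathcal B)\le\operatorname{vol}D^p_T(\mathcal B).$$

Lebesgue-almost every point thus has at most one preimage. This defines $E_T^p$ when $p$ has a density. It also defines $E^p_\infty$, because $Z\mapsto X_T$ is injective.

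### A.2 Reduction to regular pairs

Let $p^\eta\propto e^{-\eta|x|^2/2}p$, so that $C^{p^\eta}(\vartheta,\lambda)=C^p(\vartheta,\lambda+\eta)$. With $t'=t/(1+\eta t)$, we obtain

$$C^{p^\eta}\preceq\frac{1+\Theta}\eta I,\qquad \nabla^2\log p_t^\eta\preceq(t'/t)^2\theta(t')I .$$

The last bound is nonincreasing in $t$. Its integral is at most $\Theta$, because $dt'/dt=(t'/t)^2$. So $(p^\eta,q^\eta)$ satisfies (2), and so does $(p^\eta_{t_0},q^\eta_{t_0})$ for $t_0>0$. We call a pair of the latter form *regular*.

It suffices to prove the bound at time zero for regular pairs. Indeed, the trajectories of $p^\eta_{t_0}$ are those of $p^\eta$ shifted by $t_0$, and convolution does not increase $W_2$. This gives the bound at time $t_0$ for $(p^\eta,q^\eta)$. As $\eta\to0$, the measures converge in $W_2$ and the fields in (4) converge locally uniformly. The trajectories then converge pointwise, and Fatou's lemma gives the bound for $(p,q)$ at time $t_0$. Finally, let $t_0\to0$.

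Translating a measure translates its trajectories. The squared difference of the means therefore splits off from both $\|X_t-Y_t\|^2$ and $W_2^2$. **In A.2–A.6 we assume that the pair is regular and centered.**

For such a pair, $C^p$ and $C^q$ are uniformly bounded. The tilted measures are therefore uniformly sub-Gaussian about their means. Derivatives of $\log p_t$ are rescaled cumulants of tilts of $p^\eta$, so each spatial derivative of order at least two is bounded on $[0,\infty)\times\mathbb R^d$. The maps $Z\mapsto X_t$ and $Z\mapsto Y_t$ are smooth bi-Lipschitz diffeomorphisms. These facts justify the differentiations and integrations by parts below.

Write $W=W_2(p,q)$ and

$$
\xi_t=X_t-Y_t,\qquad S_t=s^p_t(X_t)-s^q_t(Y_t),\qquad R(t)=\mathbb E\langle\xi_t,S_t\rangle,
$$

$$
e(t)=\|\xi_t\|^2,\qquad e_*=\sup_te(t),
$$

$$
F=\frac{\partial X_t}{\partial Y_t},\qquad G=F^{-1},\qquad A=F-I,\qquad\tilde A=G-I .
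$$

Differentiating (4) gives $\partial z_a/\partial Z=I+O(a^2)$ near $a=0$, uniformly in $Z$. Also $\Gamma_p,\Gamma_q=O(1/t)$. Applying the Gaussian Poincaré inequality to the centered vectors $\xi_t$ and $S_t$, we get

$$
|A|+|\tilde A|\le\frac c{1+t},\qquad\|\xi_t\|\le \frac c{(1+t)^{1/2}},\qquad\|S_t\|\le\frac c{(1+t)^{3/2}}. \tag{5}
$$

The constant $c$ depends on the pair, and is used only to justify convergence and discard boundary terms. By (1), $e'=-R$.

### A.3 Step 1: Comparing with a stochastic edit

**Lemma 1.** *Let $(X,Y)$ and $(X',Y')$ be any two couplings of $(p_t,q_t)$. Define $\xi,S,R$ as above for the first and $\xi',S',R^\sharp$ for the second. Let*

$$u(y)=\mathbb E[\xi'\mid Y'=y],\qquad v(x)=\mathbb E[\xi'\mid X'=x].$$

*Then*

$$R\le\mathbb E\langle u(Y)+v(X),S\rangle-R^\sharp+2\theta(t)\big(\|\xi\|^2+\|\xi'\|^2\big).$$

*If $(X',Y')$ is optimal, then $R^\sharp\ge0$.*

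*Proof.* Realize the couplings with $Y'=Y$, and with $X,X'$ independent given $Y$. By (2),

$$\log p_t(X')\le\log p_t(X)+\langle s^p_t(X),X'-X\rangle+\tfrac\theta2|X'-X|^2 .$$

The two logarithms have the same expectation, and $X-X'=\xi-\xi'$. Hence

$$\mathbb E\langle\xi,s_t^p(X)\rangle\le\mathbb E\langle u(Y),S\rangle+\mathbb E\langle\xi',s_t^q(Y')\rangle+\theta(\|\xi\|^2+\|\xi'\|^2).$$

Realizing them instead with $X'=X$ gives

$$-\mathbb E\langle\xi,s_t^q(Y)\rangle\le\mathbb E\langle v(X),S\rangle-\mathbb E\langle\xi',s_t^p(X')\rangle+\theta(\|\xi\|^2+\|\xi'\|^2).$$

Adding the two inequalities proves the first claim.

The function $w(t)=W_2^2(p_t,q_t)$ is nonincreasing. Moving an optimal pair backward along the two flows for time $h$ gives $w(t)\le w(t-h)\le w(t)+hR^\sharp+o(h)$. ∎

Let $B$ be a Brownian motion. For $\mu\in\{p,q\}$, take the strong solution of

$$d\vartheta^\mu_\lambda=m^\mu(\vartheta^\mu_\lambda,\lambda)\,d\lambda+dB_\lambda,\qquad\vartheta^\mu_0=0.$$

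We use two standard facts (Eldan, 2013; El Alaoui and Montanari, 2022):

- The process $\vartheta^\mu$ has the law of $(\lambda x+B'_\lambda)_\lambda$, where $x\sim\mu$ is independent of the Brownian motion $B'$.
- Along this process, $dm^\mu=C^\mu\,dB$.

Set $\hat X_t=t\vartheta^p_{1/t}$ and $\hat Y_t=t\vartheta^q_{1/t}$. By time inversion, these are Brownian motions in $t$, started from $p$ and $q$. Define $\hat\xi,\hat S,\hat R,\hat e$ for this coupling as before, and put

$$K_t=\Gamma_p(\hat X_t)-\Gamma_q(\hat Y_t),\qquad k(t)=\|K_t\|^2,\qquad V=\int k.$$

We write $\int_t^T\Psi_\ell\,d\bar B_\ell$ for the Itô integral $\int_{1/T}^{1/t}\Psi_{1/\lambda}\,\lambda^{-1}dB_\lambda$. Its squared norm is $\int_t^T\|\Psi_\ell\|^2d\ell$. The difference of the two posterior means is $M_t=\int_t^\infty K\,d\bar B$. Subtracting the two stochastic equations and using Tweedie's formula gives

$$
\hat\xi_t=\int_t^\infty\Big(1-\frac t\ell\Big)K_\ell\,d\bar B_\ell,\qquad
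\hat S_t=\int_t^\infty\frac{K_\ell}\ell\,d\bar B_\ell=\int_t^\infty\frac{M_t-M_T}{T^2}\,dT .
$$

Consequently,

$$
\hat\xi_t=\int_t^\infty\hat S_\ell\,d\ell,\qquad \hat e'=-2\hat R\le0,\qquad\hat e(0)=V,\qquad\int t\|\hat S_t\|^2dt=\frac V2. \tag{6}
$$

Regularity also gives $V<\infty$ and $\|\hat S_t\|=O((1+t)^{-3/2})$.

**Lemma 2.** $V\le24\,e^{8\Theta}W^2$.

*Proof.* Let $\varepsilon=e^{-4\Theta}/4$. By (3), the symmetric matrix $\varepsilon K$ has operator norm at most $1/4$. Fix $t<T$. Let $y\mapsto y+u(y)$ be the optimal map from $q_t$ to $p_t$, and put $U=u(\hat Y_t)$. Using an independent copy $\bar B'$ of the driving noise, define

$$N=\int_t^T\varepsilon K\,d\bar B+\int_t^T\sqrt{I-\varepsilon^2K^2}\,d\bar B',\qquad N'=\int_t^Td\bar B'.$$

By Lévy's characterization, $N\sim\gamma_{T-t}$ is independent of $\hat Y_T$. Thus $\hat Y_T+N\sim q_{2T-t}$. On the other hand,

$$\hat Y_T+U+N'=(\hat Y_t+U)+(\hat Y_T-\hat Y_t)+N'\sim p_{2T-t},$$

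because the three summands are independent. Hence $w(2T-t)\le\|U+N'-N\|^2$.

Integrals against $\bar B'$ are orthogonal to functions of $B$. Moreover, $x^2+(1-\sqrt{1-x^2})^2\le1.02x^2$ for $|x|\le1/4$. Expanding the square therefore yields

$$2\varepsilon\,\mathbb E\langle U,M_t-M_T\rangle\le w(t)-w(2T-t)+1.02\,\varepsilon^2\int_t^Tk .$$

Exchanging $p$ and $q$ gives the same bound with $v(\hat X_t)$ in place of $U$, where $x\mapsto x-v(x)$ is the inverse optimal map. Integrate against $dT/T^2$, and apply Lemma 1 with the optimal coupling as the second coupling:

$$\hat R\le J+2\theta(\hat e+W^2),$$

$$J(t):=\frac1\varepsilon\int_t^\infty\Big[w(t)-w(2T-t)+1.02\,\varepsilon^2\int_t^Tk\Big]\frac{dT}{T^2}\ge0 .$$

For $b\ge1$, monotonicity of $w$ gives $\int(w(t)-w(bt))\,dt/t\le W^2\log b$. Substitute $T=at$, and use $\int_1^\infty a^{-2}\log(2a-1)\,da=2\log2$. We obtain

$$\int J\le\frac{2\log2}\varepsilon W^2+1.02\,\varepsilon V.$$

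By (6) and Grönwall's inequality, $V+W^2\le e^{4\Theta}(W^2+2\int J)$. Since $e^{4\Theta}-1\le e^{8\Theta}/4$, this gives

$$0.49\,V\le\big(16\log2+\tfrac14\big)e^{8\Theta}W^2 ,$$

which proves the lemma. ∎

### A.4 Step 2: The energy identity

We return to the DDIM trajectories. Matrices with index $p$ are evaluated at $X_t$, and those with index $q$ at $Y_t$. Put

$$\mathcal M=e^{2\Theta}\sqrt{e_*},\qquad \mathcal G(t)=\|P_pA\|^2+\|A\Gamma_q\|^2+\|P_q\tilde A\|^2+\|\tilde A\Gamma_p\|^2 .$$

**Lemma 3.** $\int\mathcal G\le2\mathcal M^2$.

*Proof.* Differentiating (1) in $Z$ gives

$$2\dot F=H_pF-FH_q,\qquad 2\dot G=H_qG-GH_p.$$

We may regard $\xi_t$ as a function of $X_t$, with Jacobian $I-G$, or as a function of $Y_t$, with Jacobian $F-I$. Integrating each score by parts gives

$$
R=\mathbb E\operatorname{tr}(A+\tilde A),\qquad 2R'=\mathbb E\operatorname{tr}\big[(A-\tilde A)(H_p-H_q)\big]. \tag{7}
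$$

Along every trajectory,

$$\frac d{dt}\big(t|A|^2\big)=\langle A,P_pA\rangle+\langle A,A\Gamma_q\rangle+t\operatorname{tr}[A(H_p-H_q)].$$

The same formula holds for $\tilde A$ with $p$ and $q$ exchanged. By (7), the two trace terms add up to $2tR'$ in expectation.

Define $y(t)=t(\|A\|^2+\|\tilde A\|^2)$ and $P^+=P+t\theta I\succeq0$. Define also

$$\mathcal D=\mathbb E\big[\langle A,P_p^+A\rangle+\langle A,A\Gamma_q\rangle+\langle\tilde A,P_q^+\tilde A\rangle+\langle\tilde A,\tilde A\Gamma_p\rangle\big]\ge0 .$$

We have shown that $y'=\mathcal D-\theta y+2tR'$. Since $(tR+e)'=tR'$, integration using (5) gives the identity

$$
y(t)+\int_t^\infty\mathcal D=2tR(t)+2e(t)+\int_t^\infty\theta y. \tag{8}
$$

For log-concave pairs, its value at $t=0$ is simply $\int\mathcal D=2e(0)$.

In general, apply (2) to both log-densities on the segment from $X_t$ to $Y_t$:

$$R\le \mathrm{KL}(p_t\|q_t)+\mathrm{KL}(q_t\|p_t)+\theta e\le W^2/t+\theta e .$$

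The second inequality follows from joint convexity of relative entropy, applied to Gaussians centered at an optimal pair. Since $W^2\le e(0)$, we get $2tR+2e\le(4+2\Theta)e_*$. Grönwall's inequality in (8) then gives

$$\int\theta y\le(4+2\Theta)(e^\Theta-1)e_*\le2(e^{2\Theta}-1)e_*.$$

Taking $t=0$ in (8) yields $\int\mathcal D\le2e^{2\Theta}e_*$.

Finally, (3) implies $\Gamma^2\preceq(1+\Theta)\Gamma$ and $P^2\preceq P^++\Theta t\theta I$. Hence $\mathcal G\le(1+\Theta)\mathcal D+\Theta\theta y$, and

$$\int\mathcal G\le2(1+2\Theta)e^{2\Theta}e_*\le2\mathcal M^2.\qquad∎$$

**Lemma 4.** $\int t\|S_t\|^2dt\le\mathcal M^2$.

*Proof.* The Jacobians of $S_t$ with respect to $X_t$ and $Y_t$ are

$$\nabla_XS=H_qG-H_p,\qquad\nabla_YS=H_q-H_pF. \tag{9}$$

Integration by parts gives

$$\|S\|^2=\mathbb E\operatorname{tr}(\nabla_YS-\nabla_XS)=-\mathbb E\operatorname{tr}(H_pA+H_q\tilde A).$$

Let $Q=A+\tilde A$. Combining this with (7),

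$$2R'+2\|S\|^2=-\mathbb E\operatorname{tr}[Q(H_p+H_q)].$$

Multiply by $t$ and integrate. Since $-\int tR'=\int\mathbb E\operatorname{tr}Q=e(0)$,

$$2\int t\|S\|^2=e(0)+\int\mathbb E\operatorname{tr}[Q(I-P_p-P_q)].$$

Because $FG=I$, we have $Q=-A\tilde A=-\tilde AA$. Expanding $\Gamma=I-P$ then shows that

$$\operatorname{tr}[Q(I-P_p-P_q)]=\operatorname{tr}[(P_pA)(P_q\tilde A)]-\operatorname{tr}[(A\Gamma_q)(\tilde A\Gamma_p)].$$

The expectation of the right side is at most $\mathcal G/2$. By Lemma 3, $2\int t\|S\|^2\le e(0)+\mathcal M^2\le2\mathcal M^2$. ∎

### A.5 Step 3: Cancellation between noise levels

In this subsection, the norm of a field at time $t$ is taken in $L^2(q_t)$.

**Lemma 5.** *Let $g_t:\mathbb R^d\to\mathbb R^d$ be jointly measurable, with $\int(1+t)^{3/2}\|g_t\|^2dt<\infty$. Put*

$$u_t=\int_t^\infty g_\ell*\gamma_{\ell-t}\,d\ell,\qquad [g]^2=\int t\|g_t\|^2dt .$$

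*Then, for every $t_0\ge0$,*

$$\Big|\int_{t_0}^\infty\mathbb E\langle u_t(Y_t),S_t\rangle\,dt\Big|\le10\,[g]\,\mathcal M .$$

*The same holds with $p_t$ and $X_t$ in place of $q_t$ and $Y_t$.*

*Proof.* Jensen's inequality gives $\|u_t\|\le\int\|g_\ell\|d\ell$, and (5) gives $\int\|S_t\|dt<\infty$. Both sides are therefore continuous for the weighted norm in the hypothesis. We may thus assume that $g$ is smooth and compactly supported in $(0,\infty)\times\mathbb R^d$. Then $u$ has bounded derivatives, vanishes for large $t$, and solves

$$\partial_tu+\tfrac12\Delta u=-g .$$

*Regularity of $u$.* For a vector field $h$, let $\nabla^*h=-\operatorname{div}h-\langle s_t^q,h\rangle$. Let $L_q=-\nabla^*\nabla$, acting componentwise, and define $L_p$ likewise. Integrating by parts twice, and using $H_q\preceq I/t$, gives Bochner's inequality

$$\|\nabla^*h\|^2=\mathbb E\big[\langle h,H_qh\rangle+\operatorname{tr}((\nabla h)^2)\big]\le\|h\|^2/t+\|\nabla h\|^2 .$$

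Let $\beta$ be the vector with entries $\beta_j=\nabla^*(\partial_ju)$, and let $n(t)=\|\nabla u\|^2+t\|\nabla^2u\|^2$. Applying the inequality to the rows and to the columns of $\nabla u$ gives

$$t\|L_qu\|^2\le n,\qquad t\|\beta\|^2\le n. \tag{10}$$

Since $\partial_tq_t=\frac12\Delta q_t$,

$$\frac d{dt}\big(t\|\nabla u\|^2\big)=n-2t\,\mathbb E\langle\nabla u,\nabla g\rangle=n+2t\,\mathbb E\langle L_qu,g\rangle .$$

The left side integrates to zero. By (10) and Cauchy–Schwarz,

$$\Big(\int n\Big)^{1/2}\le2[g]. \tag{11}$$

*The cancellation.* Let $i(t)=\mathbb E\langle u_t(Y_t),S_t\rangle$. As a function of $X_t$, the vector $u_t(Y_t)$ has Jacobian $(\nabla u)G$. Integration by parts gives

$$i=-\mathbb E\operatorname{tr}[(\nabla u)\tilde A].$$

The heat equation gives $\partial_ts=\frac12\Delta s+(\nabla s)s$. Along the trajectories (1), we therefore have

$$2\dot S=(L_ps^p)(X_t)-(L_qs^q)(Y_t),\qquad 2\frac d{dt}u_t(Y_t)=-L_qu-2g .$$

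Integrating by parts in $X_t$ and in $Y_t$ respectively,

$$2t\,\mathbb E\langle u,\dot S\rangle=\mathbb E\operatorname{tr}[(\nabla u)(GP_p-P_q)].$$

By (9), $P_p-P_q=-P_pA-t\nabla_YS$. Hence

$$-\tilde A+GP_p-P_q=-\tilde A\Gamma_p-P_pA-t\nabla_YS .$$

One more integration by parts gives $\mathbb E\operatorname{tr}[(\nabla u)\nabla_YS]=\mathbb E\langle\beta,S\rangle$. Altogether,

$$
\Upsilon:=i+2ti'=-t\,\mathbb E\langle L_qu+2g+\beta,S\rangle-\mathbb E\operatorname{tr}\big[(\nabla u)(\tilde A\Gamma_p+P_pA)\big]. \tag{12}
$$

The Jacobians now appear only through the blocks controlled by Lemma 3.

By (10), (11) and Lemma 4, the first term on the right of (12) has absolute integral at most $6[g]\mathcal M$. The second has absolute integral at most $2[g](2\int\mathcal G)^{1/2}\le4[g]\mathcal M$. Thus $\int|\Upsilon|\le10[g]\mathcal M$.

Finally, $(\sqrt t\,i)'=\Upsilon/(2\sqrt t)$, and $i$ vanishes for large $t$. Hence

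$$\int_{t_0}^\infty i(t)\,dt=-\int_{t_0}^\infty\Big(1-\sqrt{t_0/\ell}\Big)\Upsilon(\ell)\,d\ell ,$$

which proves the bound. Exchanging $p$ and $q$ changes the sign of $S$ and leaves $\mathcal M$ unchanged, which proves the last claim. ∎

### A.6 Proof of Theorem 1

Let $u_t(y)=\mathbb E[\hat\xi_t\mid\hat Y_t=y]$ and $g_t(y)=\mathbb E[\hat S_t\mid\hat Y_t=y]$.

The path $(\hat Y_T)_{T\ge\ell}$ determines $B$ on $[0,1/\ell]$, and hence determines $\hat S_\ell$. The Markov property of $\hat Y$ thus gives, for $\ell>t$,

$$\mathbb E[\hat S_\ell\mid\hat Y_t]=(g_\ell*\gamma_{\ell-t})(\hat Y_t).$$

By (6), $u$ has the form required in Lemma 5, with $[g]^2\le V/2$. The integrability hypothesis follows from $\|\hat S_t\|=O((1+t)^{-3/2})$. The same reasoning applies to $v_t(x)=\mathbb E[\hat\xi_t\mid\hat X_t=x]$.

Apply Lemma 1 to the couplings $(X_t,Y_t)$ and $(\hat X_t,\hat Y_t)$, using $\hat R\ge0$ and $\hat e\le V$. Integrating from $t_0$ to infinity and applying Lemma 5 twice gives

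$$e(t_0)\le10\sqrt2\,e^{2\Theta}\sqrt{Ve_*}+2\int_{t_0}^\infty\theta(t)\big(e(t)+V\big)dt .$$

By Grönwall's inequality,

$$e_*\le10\sqrt2\,e^{4\Theta}\sqrt{Ve_*}+e^{2\Theta}V .$$

Since $e_*$ is finite by (5), it follows that $\sqrt{e_*}\le14.22\,e^{4\Theta}\sqrt V$. Lemma 2 and $14.22\sqrt{24}<70$ give $\sqrt{e_*}\le70e^{8\Theta}W$. The reduction in A.2 completes the proof. ∎

### A.7 Proof of the corollaries

For Corollary 1, note that $f_T(X_0)=D_T^q(X_T)$ and $Y_0=D_T^q(Y_T)$. Since $D_T^q$ is $e^{\Theta/2}$-Lipschitz,

$$\|X_0-f_T(X_0)\|\le\|X_0-Y_0\|+e^{\Theta/2}\|X_T-Y_T\|.$$

Theorem 1 bounds both terms.

For Corollary 2, condition on the background $b$. Every background-preserving coupling has mean-square cost at least $\mathbb E_bW_2^2(p(\cdot|b),q(\cdot|b))$. Apply Theorem 1 for each $b$, square and integrate. ∎

## B Proofs of the lower bounds

### B.1 Proof of Proposition 2

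We have $T_p(z)=\Lambda z$ with $\Lambda=\operatorname{diag}(1,n)$. All norms here are Gaussian $L^2$ norms. Let $h$ be the normalized Hermite polynomial of degree $n$, so that $\|h\|=1$, $\|h'\|^2=n$ and $zh'-h''=nh$. Write $\partial_j^*=z_j-\partial_j$, and define

$$\psi=z_1h(z_2),\qquad\varphi=h'(z_2)/n,\qquad v=(\partial_2^*\varphi,-\partial_1^*\varphi).$$

Then $\nabla\psi=(h,z_1h')$ and $\Lambda v=(h,-z_1h')$. Hence

$$\|\nabla\psi\|=\sqrt{n+1},\qquad\|\nabla\psi+\Lambda v\|=2 .$$

Multiply $\psi$ and $\varphi$ by a smooth cutoff of large radius, and define $v$ by the same formula. The ratio of the two norms remains strictly above $\sqrt n/2$. Since $\partial_1^*v_1+\partial_2^*v_2=0$, the flow $\Xi_\varepsilon$ of $v$ preserves $\gamma_1$.

Let $q$ be the image of $\gamma_1$ under $z\mapsto\Lambda z+\varepsilon\nabla\psi(z)$. For small $\varepsilon$, this map is the gradient of a strongly convex function, so it equals $T_q$ by Brenier's theorem. The function $\log q-\log p$ is supported in a fixed compact set and tends to zero in $C^2$. Thus $q$ is log-concave for small $\varepsilon$.

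The edit has root-mean-square size $\|T_q-T_p\|=\varepsilon\|\nabla\psi\|>0$. The coupling $(T_p(Z),T_q(\Xi_\varepsilon Z))$ gives

$$W_2(p,q)\le\varepsilon\|\nabla\psi+\Lambda v\|+O(\varepsilon^2).$$

Taking $\varepsilon$ small proves the claim. ∎

### B.2 Proof of Proposition 3

Let $\rho=\sqrt\Theta\ge2$ and $a_\phi=(\cos\phi,\sin\phi)$. Consider

$$p^\phi=\tfrac12\mathcal N(\rho a_\phi,I)+\tfrac12\mathcal N(-\rho a_\phi,I).$$

Any two of these measures have non-convexity at most $\Theta$, and $W_2(p^\phi,p^{\phi'})\le\rho|\phi-\phi'|$.

Set $\zeta_\phi=\langle G_{p^\phi},a_\phi\rangle$. Since $p^\pi=p^0$, we have $\zeta_\pi=-\zeta_0$. Since $\|G_{p^\phi}\|\le2\rho$,

$$\|\zeta_\phi-\zeta_{\phi'}\|\le(K+2)\rho\,|\phi-\phi'|.$$

Each $\zeta_\phi$ satisfies $\mathbb P(|\zeta_\phi|\le2)\le e^{-(\rho-2)^2/2}$ and $\mathbb P(|\zeta_\phi|\ge1)\ge1/2$.

Let $\chi$ denote clipping to $[-1,1]$. For real $x,x'$,

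$$|\chi(x')-\chi(x)|\le|x'-x|\,\mathbf 1_{|x|\le2}+2|x'-x|^2 .$$

Sum this along a partition of $[0,\pi]$, apply Cauchy–Schwarz, and let the mesh tend to zero. The quadratic terms vanish, leaving

$$1\le\mathbb E|\chi(\zeta_\pi)-\chi(\zeta_0)|\le\pi(K+2)\rho\,e^{-(\rho-2)^2/4}.\qquad∎$$

### B.3 Proof of Proposition 4

Naor and Schechtman (2007) proved that embedding the probability measures on $\{0,\dots,n\}^2$, with the metric $W_1$, into $L^1$ requires distortion at least $c\sqrt{\log n}$. Distortion into $L^1$ is determined by finite subsets. After mollification, there are therefore finite families $(\mu_j)$ of smooth compactly supported densities that require arbitrarily large distortion.

For such a family and small $\varepsilon$, all the measures $p^j=(1-\varepsilon)\gamma_1+\varepsilon\mu_j$ are log-concave. Kantorovich duality gives $W_1(p^i,p^j)=\varepsilon W_1(\mu_i,\mu_j)$. A generator with factor $K$ would embed the family into $L^1(\Omega;\mathbb R^2)$ with distortion at most $K$, through $\mu_j\mapsto G_{p^j}/\varepsilon$. This space embeds isometrically into a scalar $L^1$ space, which is a contradiction. ∎
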